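# The Implicit Bias of Heterogeneity towards Causality: A Study of SGD at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Gu and Fang proved that stochastic gradient descent (SGD) on single-environment batches can discard a spurious signal in matrix sensing. That signal must be nearly orthogonal to the invariant one and must fluctuate strongly enough to change sign. We prove that SGD can perform causal estimation through a different mechanism, which needs neither condition.

Train any smooth network with the square loss, alternate batches between two environments, and give a normalized last layer the step size $\eta\in(0,2)$. We show that the slowly trained features follow the gradient flow of the *invariant risk minimization* objective, with an explicit penalty weight. This weight becomes arbitrarily large as $\eta$ approaches the stability threshold $2$, and an RMSProp step size approaches that threshold by itself.

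If only the intercept has the large step size, one-pass least-squares SGD with batch size one learns the causal function under arbitrary hidden confounding, whenever the environment means identify it. It attains the optimal dimension-free rate $T^{-1/2}$, and the rate $\log T/T$ in finite dimension. With environments drawn independently at each step, no choice of step sizes or batch sizes achieves this.

## 1 Introduction

When data come from several environments, the best predictor for the pooled data usually exploits associations that are not causal. Invariant risk minimization (IRM) [2], anchor regression [3] and the Causal Dantzig [4] correct this by comparing environments explicitly.

Xu, Gu and Fang [1] proposed that standard training may make such a correction implicitly. In their matrix sensing model, multiplicative noise keeps a spurious component near its small initial value. Their step size window is nonempty only if every spurious coefficient takes both signs across environments. They also need nearly orthogonal signals, large batches and early stopping. In a typical causal problem, by contrast, the confounding acts on the causes themselves, has the same sign everywhere, and is much larger than the differences between environments. *Can SGD, with no penalty and no environment label in its update, find the causal relation there?*

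We show that it can, for a suitable order of the data. The mechanism is resonance:

> *Near the edge of stability, a parameter responds very strongly to a forcing of period two. Alternating environments supply such a forcing, of size equal to their disagreement. The other parameters feel the resulting oscillation as a large penalty on that disagreement.*

**Theorem 1 (Main result, informal).** *Run SGD on the square loss with batches that alternate between two environments, and redraw the pair from time to time.*

1. *For any smooth network with a normalized last layer and slowly trained features, SGD follows the gradient flow of the IRM objective. If the pair is redrawn rarely, the penalty weight is close to $(\eta-1)/(2-\eta)$.*
2. *For linear and kernel models with an intercept, SGD with $\eta\to2$ converges to the causal function whenever the environment means identify it. No sign change or minimum amount of heterogeneity is required.*
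3. *Both effects vanish if environments are drawn independently at each step.*

We also treat whitened linear regression on two environments. There, deterministic alternating gradient descent with step size exactly $2$ oscillates around the Causal Dantzig solution. Thus all three methods above arise as implicit biases of unpenalized training.

**Notations.** We write $\|\cdot\|$ for the Euclidean, Hilbert or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\mathbb E_e$ and $\operatorname{Var}_e$ refer to a random environment. We write $Z_\epsilon=O_{\mathbb P}(a_\epsilon)$ if $Z_\epsilon/a_\epsilon$ is bounded in probability as $\epsilon\to0$.

## 2 Related Works

**Implicit Regularization.** The closest work is [1]. Its mechanism is the stabilization of a saddle point by multiplicative noise, which is governed locally by a Lyapunov exponent [9]. This requires the invariant predictor to be nearly stationary in every environment. Under confounding, the causal predictor need not be stationary in any environment.

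SGD without replacement is known to penalize the variance of batch gradients with a weight of order $\eta$ [6]. Beneventano [7] obtains Hessian-dependent weights by a local expansion, and Shi et al. [8] use a related effect for domain generalization. Our Theorem 5 agrees with [6] for small $\eta$. Causal recovery requires an unbounded weight, which these works do not establish. Constant step size SGD is also known to be biased under dependent sampling [10]. We find a regime where that bias cancels the confounding bias.

**Edge of Stability.** Gradient descent and adaptive methods often operate at their stability threshold [11, 12]. Litman [13] describes period-two orbits of a single loss through their center and amplitude, coordinates that we also use. Banman et al. [14] show that periodic covariate shift can make momentum SGD diverge by resonance. To our knowledge, the edge of stability has not previously been connected to causal estimation.

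**Invariance Learning.** Explicit methods include [2, 3, 4, 15, 16, 17]. Transfer risk minimization [23] evaluates a last layer fitted on other environments, as SGD does implicitly here. The model of Theorem 4 is instrumental variable regression [20], with the environment as the instrument. The oscillating intercept resembles the dual variable in saddle-point methods for that problem [19]. Chen et al. [5] obtain the rate $\log T/(\mu^2T)$, for instrument strength $\mu$, with a specially designed two-sample gradient. We obtain the same dependence on $T$ and $\mu$ with the ordinary least-squares gradient.

Two of our tools are classical: averaging for stochastic approximation [21] and the energy identity of adaptive filtering [22]. We prove the versions we need.

## 3 Main Results

### 3.1 Problem Formulation

**Data Generating Process.** Let $D$ be a non-degenerate distribution on a set of environments. Training consists of i.i.d. epochs of $N$ steps. Each epoch selects environments $e_0,\dots,e_{N-1}$, each with marginal law $D$. Given these, the batches $B_t$ are independent, and the law of $B_t$ depends only on $e_t$. A batch may be one sample, several samples, or the whole distribution of its environment.

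**Algorithm.** The model is
$$f(x)=w^\top\Phi_\theta(x)+g_\theta(x),\qquad w\in\mathbb R^k .$$
We call $w$ the head and $\theta$ the body. Let $\ell(w,\theta;B)$ be the average of $\frac12(y-f(x))^2$ over $B$. We run
$$w_{t+1}=w_t-\eta\nabla_w\ell(w_t,\theta_t;B_t),\qquad \theta_{t+1}=\theta_t-\epsilon\nabla_\theta\ell(w_t,\theta_t;B_t).\tag{1}$$
After the rescaling $\theta=\sqrt{\epsilon/\eta}\,\theta'$, this is SGD with the single step size $\eta$. Our main order is that of a data loader which alternates between two workers, each reading one source at a time.

> **Algorithm 1: InterleavedSGD** ($N\ge4$ even).
> At the start of each epoch, draw $e,e'\sim D$ independently.
> Apply (1) with a batch from $e$ at even steps and from $e'$ at odd steps.

**Standard Methods.** HeteroSGD [1] draws an independent environment at each step. PooledSGD draws one for each sample.

**Explicit Invariance Learning.** Let $R_e(w,\theta)=\mathbb E[\ell(w,\theta;B)\mid e]$. The IRM objective with the gradient penalty of [2] is
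$$\mathcal L_\lambda(w,\theta)=\mathbb E_e\Big[R_e(w,\theta)+\frac\lambda2\|\nabla_wR_e(w,\theta)\|^2\Big],\qquad J_\lambda(\theta)=\min_w\mathcal L_\lambda(w,\theta).$$

### 3.2 Assumptions

**Assumption 1 (Order).** For $0\le i<j<N$ there are numbers $\rho_{ij}$ such that $\operatorname{Cov}(h(e_i),h'(e_j))=\rho_{ij}\operatorname{Cov}_D(h,h')$ for all bounded functions $h,h'$.

The order will enter only through the number
$$\lambda(\eta)=-\frac\eta N\sum_{0\le i<j<N}(1-\eta)^{j-i-1}\rho_{ij}.\tag{2}$$
Summing geometric series gives the following values. Arrows denote limits as $N\to\infty$.

| Order | $\rho_{ij}$ | $\lambda(\eta)$ |
|---|---|---|
| Independent environments | $0$ | $0$ |
| One environment per epoch | $1$ | $\to-1$ |
| Random reshuffling of $N$ environments | $-1/(N-1)$ | in $(0,2/N)$ |
| InterleavedSGD | $\mathbf 1\{j-i\text{ even}\}$ | $\to(\eta-1)/(2-\eta)$ |
| Two environments in turn, random start | $(-1)^{j-i}$ | $\to\eta/(2-\eta)$ |

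**Assumption 2 (Normalized Head).** The average of $\Phi_\theta\Phi_\theta^\top$ over every batch is $I_k$, so that
$$\ell(w,\theta;B)=\tfrac12\|w-c(\theta;B)\|^2+\ell_0(\theta;B).$$
The functions $c$ and $\ell_0$ are $C^2$ on an open set $\Theta\subset\mathbb R^p$. They and their first two derivatives are bounded on compact sets, uniformly in $B$.

The normalization holds in three standard cases:

- The head is the intercept, so $\Phi\equiv1$ and $g_\theta$ is arbitrary.
- The head is the scale and shift of a final batch normalization layer, with stabilizing constant zero.
- The head follows a batch whitening layer.

In the last two cases $\Phi_\theta$ uses the statistics of the current batch.

Put $c_e(\theta)=\mathbb E[c(\theta;B)\mid e]$ and $\bar c=\mathbb E_ec_e$. Define the disagreement and the sampling noise by
$$P(\theta)=\mathbb E_e\|c_e-\bar c\|^2,\qquad \Gamma(\theta)=\mathbb E\|c(\theta;B)-c_e\|^2 .$$
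Since $\nabla_wR_e=w-c_e$, we have $\mathcal L_\lambda=J_0+\frac\lambda2P+\frac{1+\lambda}2\|w-\bar c\|^2$. For $\lambda\ge-1$, the head $\bar c(\theta)$ is therefore optimal and
$$J_\lambda=J_0+\tfrac\lambda2P.\tag{3}$$
When the head is the intercept,
$$2J_\lambda(\theta)=\operatorname{Var}\big(y-g_\theta(x)\big)+\lambda\operatorname{Var}_e\mathbb E[y-g_\theta(x)\mid e].\tag{4}$$
This is anchor regression [3] with parameter $1+\lambda$.

The next assumption is used for the statistical rates.

**Assumption 3 (Causal Model).** There is a feature map $\phi$ into a separable Hilbert space, with $\|\phi(x)\|\le1$, such that
$$y=b^\star+\langle\theta^\star,\phi(x)\rangle+\xi,\qquad \mathbb E[\xi\mid e]=0,\qquad \mathbb E[\xi^2\mid e]\le\sigma^2 .$$

The dependence between $x$ and $\xi$ is unrestricted. In particular, there may be hidden confounders, and $x$ may contain effects of $y$. Write
$$\bar\phi_e=\mathbb E[\phi(x)\mid e],\qquad S=\operatorname{Cov}_e(\bar\phi_e),\qquad \Sigma=\operatorname{Cov}(\phi(x)),\qquad \Lambda^2=\|\theta^\star\|^2+(b^\star)^2 .$$
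We call the model *identifiable* if $\ker S\subset\ker\Sigma$. This condition is necessary. If $Sv=0$, then $\theta^\star+v$ satisfies Assumption 3 for the same data, with another intercept and another $\sigma$.

### 3.3 Convergence Analysis

**Theorem 2 (Main Theorem).** *Let Assumptions 1 and 2 hold, fix $\eta\in(0,2)$, and let $\lambda=\lambda(\eta)$. Let $\vartheta:[0,\tau]\to\Theta$ solve*
$$\dot\vartheta=-\nabla J_\lambda(\vartheta),\qquad\vartheta(0)=\theta_0 .$$
*Then, for any $w_0$, the iterates (1) satisfy*
$$\max_{t\le\tau/\epsilon}\|\theta_t-\vartheta(\epsilon t)\|=O_{\mathbb P}(\epsilon^{1/3}).$$
*The average of $w_t$ over the last $\lceil\epsilon^{-2/3}\rceil$ of these steps is within $O_{\mathbb P}(\epsilon^{1/3})$ of the optimal head $\bar c(\vartheta(\tau))$.*

Formula (2) is exact in $\eta$ and does not depend on the batch size or the architecture. By the table and continuity, InterleavedSGD realizes every weight $\lambda\ge0$.

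The step size need not be placed near $2$ by hand. Give the head the scalar RMSProp step size
$$\eta_t=a/\sqrt{v_t},\qquad v_{t+1}=(1-\epsilon)v_t+\epsilon\|\nabla_w\ell(w_t,\theta_t;B_t)\|^2,\qquad v_0=a^2 .$$

**Theorem 3 (Self-Tuning).** *Let Assumptions 1 and 2 hold, with $\Gamma\ge\gamma>0$ and $\Gamma+P\le Y^2$ on $\Theta$. Let $a>6Y$, and consider the system*
$$\dot\vartheta=-\nabla J_{\lambda(\eta)}(\vartheta),\qquad \dot v=\frac{2[\Gamma(\vartheta)+(1+\lambda(\eta))P(\vartheta)]}{2-\eta}-v,\qquad \eta=\frac a{\sqrt v},$$
*started at $(\theta_0,a^2)$. Its solution exists as long as $\vartheta$ stays in a compact subset of $\Theta$. On any interval of existence $[0,\tau]$, the pair $(\theta_t,\eta_t)$ is uniformly within $O_{\mathbb P}(\epsilon^{1/3})$ of $(\vartheta(\epsilon t),\eta(\epsilon t))$, and*
$$2-6Y/a\le\eta(s)<2\qquad\text{for }3\le s\le\tau .$$
*For InterleavedSGD, every $a\ge3YN$ gives $\lambda(\eta(s))\ge N/100$ at those times.*

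If $g_\theta=0$ and $|y|\le Y$, the bound $\Gamma+P\le Y^2$ holds automatically by Bessel's inequality.

The constants in Theorems 2 and 3 depend on the model, the head step size, $N$ and $\tau$. The next result is global and non-asymptotic.

**Theorem 4 (SGD Learns the Causal Function).** *Under Assumption 3, train $b+\langle\theta,\phi(x)\rangle$ from zero by InterleavedSGD, with head $b$, batch size one, and*
$$\eta=2-2/N,\qquad \epsilon=1/N^2 .$$
*The following hold with an absolute constant $C$.*

*(a) Let $T=N^2$ and $\hat\theta=\frac1N\sum_{k<N}\theta_{kN}$. Then*
$$\mathbb E\langle\hat\theta-\theta^\star,S(\hat\theta-\theta^\star)\rangle\le C\,\frac{\Lambda^2+\sigma^2}{\sqrt T}.$$
*Over models with $\Lambda,\sigma\le1$, every estimator based on these $T$ samples and their environment labels has worst-case error at least $1/(24\sqrt T)$.*

*(b) If the model is identifiable, then $\mathbb E\langle\hat\theta-\theta^\star,\Sigma(\hat\theta-\theta^\star)\rangle\to0$ as $T\to\infty$. That is, SGD learns the causal function in $L^2$, up to an additive constant.*

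*(c) If $S\succeq\mu I$ with $\mu>0$ and $N\ge C/\mu$, then for every $K$,*
$$\mathbb E\|\theta_{KN}-\theta^\star\|^2\le \exp(-\mu K/C)\,\Lambda^2+\frac{C\sigma^2}{\mu N}.$$

In (a) and (b), the hyperparameters depend only on $T$. Part (c) needs no early stopping. With a large budget of $T$ samples, take $K=\lceil C\mu^{-1}\log T\rceil$ and $N\approx T/K$. The last iterate then has mean squared error
$$O\Big(\frac{\Lambda^2}T+\frac{\sigma^2\log T}{\mu^2T}\Big).$$

Theorem 4 uses shifts in the feature means. When all coordinates are at the edge of stability, a single change of covariance suffices, and no slow parameter is needed.

**Theorem 5 (One Step Size, Two Environments).** *For $i=1,2$, let $R_i(\theta)=\frac12\mathbb E_i(y-\theta^\top x)^2$. Suppose the pooled inputs are whitened, so that $\mathbb E_1xx^\top=I+\Delta$ and $\mathbb E_2xx^\top=I-\Delta$. Suppose $\Delta$ is invertible and $\|\Delta\|^2<\frac12$. Take gradient steps of size $\eta\in(0,2]$ on $R_1$ and $R_2$ in turn.*

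*From any start, $(\theta_t+\theta_{t+1})/2$ converges geometrically. For $\eta<2$, the limit minimizes*
$$\frac{R_1+R_2}2+\frac{\eta}{2(2-\eta)}\Big\|\frac{\nabla R_1-\nabla R_2}2\Big\|^2 .$$
*For $\eta=2$, the limit is the Causal Dantzig solution $(2\Delta)^{-1}(\mathbb E_1xy-\mathbb E_2xy)$. It equals $\theta^\star$ whenever $y=x^\top\theta^\star+\xi$ with $\mathbb E_1x\xi=\mathbb E_2x\xi$.*

The last condition is the inner-product invariance of [4], which allows hidden confounding. The two distributions may be empirical. In that case the limit is the unregularized estimator of [4].

Conversely, the large step size and the dependent order are both needed.

**Theorem 6 (Negative Result for Other Step Sizes and Orders).**

*(a) Under Assumption 1, $-1\le\lambda(\eta)\le\max\{1,\eta/(2-\eta)\}$. Hence $\lambda\to\infty$ forces $\eta\to2$.*

*(b) There are two one-dimensional models satisfying Assumption 3, with $S=\frac14$, $\sigma=1$ and $\Lambda\le2$, that have the following property. Train $b+\theta x$ from zero by HeteroSGD or PooledSGD, with any deterministic step sizes and batch sizes. Then any deterministic weighted average $\hat\theta$ of the iterates has $\mathbb E(\hat\theta-\theta^\star)^2\ge1$ in one of the two models.*

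We now apply Theorem 2 to two nonconvex models whose flows converge globally. Both take $\lambda>0$. "Learns" refers to the limit $\epsilon\to0$ followed by $\tau\to\infty$, with the head averaged.

**Example 1 (Matrix Sensing with Weak Heterogeneity).** As in [1], let $y=\langle\mathbf X,\mathbf A^\star+\mathbf A^{(e)}\rangle$, with $\mathbf A^\star\ne0$ and $\mathbf X$ isotropic on symmetric matrices. Suppose that $\mathbf A^{(e)}$ is bounded, that $\langle\mathbf A^\star,\mathbf A^{(e)}\rangle=0$, and that the mean of $\mathbf A^{(e)}$ lies in the range of its covariance. Train $w\langle\mathbf X,\mathbf M\rangle/\|\mathbf M\|_F$ with exact gradients in each environment. From almost every unit-norm initialization, SGD learns $\mathbf A^\star+O(1/\lambda)$.

This covers $\mathbf A^{(e)}=s_e\mathbf v\mathbf v^\top$ with $\mathbf A^\star\mathbf v=0$ and $s_e$ uniform on $\{10,10.01\}$. Such a spurious signal is strong, positive and almost constant.

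**Example 2 (Two-Layer Quadratic Network under Confounding).** Let the data be bounded, with $y=b^\star+x^\top\mathbf A^\star x+\xi$, $\mathbf A^\star\succeq0$, $\mathbb E[\xi\mid e]=0$ and $\mathbb E\xi^2\le\sigma^2$. Suppose that for some $\mu>0$,
$$\operatorname{Var}_e\langle\mathbf A,\mathbb E[xx^\top\mid e]\rangle\ge\mu\|\mathbf A\|_F^2\quad\text{for all symmetric }\mathbf A.$$
Train $b+\|\mathbf U^\top x\|^2$ with head $b$. From every invertible $\mathbf U_0$, SGD learns a matrix with $\|\mathbf U\mathbf U^\top-\mathbf A^\star\|_F^2\le\sigma^2/(\lambda\mu)$.

## 4 Proof Sketch

Freeze the body and ignore sampling noise. The head obeys $w_{t+1}=(1-\eta)w_t+\eta c_{e_t}$. If $e$ and $e'$ alternate for a long time, the head that meets a batch from $e$ is
$$w=(1+\lambda)c_{e'}-\lambda c_e,\qquad \lambda=\frac{\eta-1}{2-\eta}.$$
For $\eta>1$, the head gives the current environment a negative weight. The body therefore sees the residual $c_e-w=(1+\lambda)(c_e-c_{e'})$. Averaging over $e'$ gives $(1+\lambda)(c_e-\bar c)$, whereas pooled training sees $c_e-\bar c$. The difference produces the gradient of $\frac\lambda2P$. Appendix A proves this for general orders and a moving body.

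Averaging does not give Theorem 4. There the head relaxes over a whole epoch, and the feedback from the body during that time is not negligible. We use two estimates on the training residuals $r_t$ instead.

1. An energy identity shows that each step dissipates a multiple of $(2-\eta)r_t^2$, while confounding supplies only a constant amount. So $r_t^2=O(N)$ on average.
2. Summation by parts at frequency $\pi$ shows that a disagreement $d$ between environments forces $r_t^2\gtrsim N^2d^2$ on average.

Together these give $d^2=O(1/N)$. Appendix B gives the details.

## 5 A Solvable Instance

Take Theorem 5 in one dimension, with $\Delta=0.1$ and $\mathbb E_1x\xi=\mathbb E_2x\xi=1$. The confounding is identical in the two environments. By (12) below, the limiting iterates oscillate with amplitude $\lambda\Delta/(1+\lambda\Delta^2)$ around a center with bias $1/(1+\lambda\Delta^2)$, where $\lambda=\eta/(2-\eta)$. The table evaluates these formulas.

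| $\eta$ | $\to0$ | $1$ | $1.9$ | $1.99$ | $1.999$ | $2$ |
|---|---|---|---|---|---|---|
| Bias of the center | 1 | 0.990 | 0.840 | 0.334 | 0.048 | 0 |
| Amplitude | 0 | 0.10 | 1.60 | 6.66 | 9.52 | 10 |

Almost all of the correction occurs close to the threshold. The individual iterates are poor predictors there, so the oscillating coordinates must be averaged before use.

## 6 Conclusions

With interleaved environments, SGD near the edge of stability carries out IRM, anchor regression or the Causal Dantzig, depending on which parameters oscillate. Xu, Gu and Fang conjectured that stochasticity is indispensable for implicit invariance learning and left the role of over-parameterization open. Theorem 5 shows that, for the phenomenon in general, neither is required.

Our results use the square loss and a head of fixed curvature. For general networks, Theorem 2 identifies the objective but does not guarantee a global minimum, so SGD also inherits the known failures of IRM [18]. Classification losses and unnormalized heads remain open.

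## A Deferred Proofs in Theorems 2 and 3

### A.1 Averaging

Extend the i.i.d. epochs to negative times. In this subsection, $x$ denotes a slow variable in an open set $O$ of a Euclidean space. Consider
$$x_{t+1}=x_t+\epsilon H(x_t,w_t;B_t),\qquad w_{t+1}=w_t-\eta(x_t)\big(w_t-c(x_t;B_t)\big),$$
where $\eta:O\to(0,2)$. Assume that $\eta$, $c$ and $H$ are bounded and Lipschitz on compact sets, uniformly in $B$. Define
$$w_t^x=\eta(x)\sum_{j\ge1}(1-\eta(x))^{j-1}c(x;B_{t-j}),\qquad G_t(x)=H(x,w_t^x;B_t),\qquad \bar H=\frac1N\sum_{t=0}^{N-1}\mathbb EG_t .$$

**Lemma 1.** *If $X:[0,\tau]\to O$ solves $\dot X=\bar H(X)$ with $X(0)=x_0$, then*
$$\max_{t\le\tau/\epsilon}\|x_t-X(\epsilon t)\|=O_{\mathbb P}(\epsilon^{1/3}).$$
*With probability tending to one, the pairs $(x_t,w_t)$ for $t\le\tau/\epsilon$ stay in a fixed compact subset of $O\times\mathbb R^k$.*

*Proof.* Constants here do not depend on $\epsilon$. Choose $\delta>0$ so that the closed $2\delta$-neighborhood $\mathcal K$ of the path lies in $O$. On $\mathcal K$ we have $|1-\eta|\le\kappa$ for some $\kappa\in(0,1)$. Hence $w_t^x$ and $G_t(x)$ are bounded and Lipschitz on $\mathcal K$, uniformly in the batches.

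Write $X_t=X(\epsilon t)$. Let $t_*$ be the first time with $\|x_t-X_t\|>\delta$, or $\lfloor\tau/\epsilon\rfloor$ if there is none. Up to time $t_*$, the head is bounded and $x_t$ moves by $O(\epsilon)$ per step. So $x_t\in\mathcal K$ for small $\epsilon$. The identity
$$w_{t+1}-w_{t+1}^{x_t}=(1-\eta(x_t))(w_t-w_t^{x_t})$$
then gives $\|w_t-w_t^{x_t}\|\le C(\kappa^t+\epsilon)$. For $t\le t_*$ we obtain
$$x_t=x_0+\epsilon\sum_{j<t}G_j(x_j)+O(\epsilon),\qquad X_t=x_0+\epsilon\sum_{j<t}\mathbb EG_j(X_j)+O(\epsilon).$$
The second formula holds because $\mathbb EG_j$ is $N$-periodic in $j$ with mean $\bar H$.

Let $M_t=\epsilon\sum_{j<t}\big(G_j(X_j)-\mathbb EG_j(X_j)\big)$ and $\Xi=\max_{t\le\tau/\epsilon}\|M_t\|$. Grönwall's inequality gives
$$\max_{t\le t_*}\|x_t-X_t\|\le C(\epsilon+\Xi).\tag{5}$$

Suppose $j$ lies in a later epoch than $i$. Delete from $w_j^{X_j}$ all terms from the epoch of $i$ and earlier. This changes $G_j(X_j)$ by $O(\kappa^{j-i-N})$ and makes it independent of $G_i(X_i)$. The covariances are therefore summable, and $\mathbb E\|M_t\|^2\le C\epsilon$.

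A time grid of spacing $\lceil\epsilon^{-2/3}\rceil$ has $O(\epsilon^{-1/3})$ points, and $M_t$ moves by $O(\epsilon^{1/3})$ between them. Thus $\mathbb E\Xi^2\le C\epsilon^{2/3}$. With probability tending to one, the right side of (5) is below $\delta$, so no exit occurs. ∎

### A.2 The Averaged Dynamics

**Lemma 2.** *Fix $\theta$ and $\eta\in(0,2)$. Let $\operatorname{Av}$ denote expectation followed by averaging over $t=0,\dots,N-1$. Then*
$$\operatorname{Av}\nabla_\theta\ell(w_t^\theta,\theta;B_t)=\nabla J_0+\frac{\lambda(\eta)}2\nabla P,\tag{6}$$
$$F:=\operatorname{Av}\|w_t^\theta-c(\theta;B_t)\|^2=\frac{2[\Gamma+(1+\lambda(\eta))P]}{2-\eta}.\tag{7}$$

*Proof.* Write $c_t=c(\theta;B_t)$, $\tilde c_t=c_t-\bar c$ and
$$\tilde w_t=w_t^\theta-\bar c=\eta\sum_{i<t}(1-\eta)^{t-i-1}\tilde c_i .$$
With $\nabla c_t$ the Jacobian in $\theta$, Assumption 2 gives
$$\nabla_\theta\ell(w_t^\theta,\theta;B_t)=\nabla_\theta\ell(\bar c,\theta;B_t)-(\nabla c_t)^\top\tilde w_t .$$
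The first term has mean $\nabla J_0$, because $\bar c$ minimizes the pooled risk in $w$.

For $i<t$ in the same epoch, conditional independence and Assumption 1 give
$$\mathbb E[(\nabla c_t)^\top\tilde c_i]=\rho_{it}\,\mathbb E_e[(\nabla c_e)^\top(c_e-\bar c)]=\tfrac12\rho_{it}\nabla P,\qquad \mathbb E\langle\tilde c_t,\tilde c_i\rangle=\rho_{it}P .$$
Both expectations vanish across epochs. By (2), this proves (6) and also $\operatorname{Av}\langle\tilde c_t,\tilde w_t\rangle=-\lambda P$.

Now put $d_t=\tilde w_t-\tilde c_t$. Since $\tilde w_{t+1}=\tilde w_t-\eta d_t$,
$$\|\tilde w_{t+1}\|^2-\|\tilde w_t\|^2=-\eta(2-\eta)\|d_t\|^2-2\eta\langle\tilde c_t,d_t\rangle .$$
The left side has average zero, because the law of $\tilde w_t$ is $N$-periodic. Also $-\operatorname{Av}\langle\tilde c_t,d_t\rangle=\Gamma+P+\lambda P$. This proves (7). ∎

*Proof of Theorem 6(a).* Each $\rho_{ij}$ is a correlation, so
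$$|\lambda|\le\eta\sum_{j\ge0}|1-\eta|^j=\max\{1,\eta/(2-\eta)\}.$$
Next apply (7) with $c$ a bounded non-constant function of the environment alone. Then $\Gamma=0$, $P>0$ and $F\ge0$, so $\lambda\ge-1$. ∎

### A.3 Proof of Theorem 2

Apply Lemma 1 with $x=\theta$ and $H=-\nabla_\theta\ell$. By (3) and (6), $\bar H=-\nabla J_\lambda$. This proves the first claim.

Summing the head recursion over the last $L=\lceil\epsilon^{-2/3}\rceil$ steps gives
$$\frac1L\sum w_t=\frac1L\sum c(\theta_t;B_t)+O_{\mathbb P}(1/L).$$
Replacing $\theta_t$ by $\vartheta(\tau)$ costs $O_{\mathbb P}(\epsilon^{1/3}+\epsilon L)$. By independence of the epochs, the remaining average is $\bar c(\vartheta(\tau))+O_{\mathbb P}(L^{-1/2})$. ∎

### A.4 Proof of Theorem 3

Apply Lemma 1 on $\Theta\times(a^2/4,\infty)$, with $x=(\theta,v)$ and $H=(-\nabla_\theta\ell,\|w-c\|^2-v)$. Lemma 2 shows that the averaged system is the stated one.

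For $1\le\eta<2$, Theorem 6(a) gives $0\le1+\lambda\le2/(2-\eta)$. Hence
$$\frac{2\gamma}{2-\eta}\le F\le\frac{4Y^2}{(2-\eta)^2}.$$
The lower bound makes $\dot v>0$ when $\eta$ is close to $2$. If $1\le\eta\le2-6Y/a$, the upper bound gives $F\le a^2/9<v/2$, so $\dot v\le-v/2$. Thus $v$ stays in a compact subset of $(a^2/4,a^2]$, which proves the existence claim.

The inequality $\dot v\le-v/2$ cannot persist for time $2\log4<3$, since $v>a^2/4$. So $\eta$ reaches $2-6Y/a$ before time $3$, and it cannot cross that level downwards.

For InterleavedSGD, (2) reads
$$\lambda(\eta)=\eta\sum_{j=1}^{N/2-1}\Big(1-\frac{2j}N\Big)(\eta-1)^{2j-1}.$$
If $a\ge3YN$, then $\eta\ge2-2/N\ge\frac32$ from time $3$ on. Each power is at least $(1-2/N)^N\ge\frac1{16}$, and the coefficients sum to $(N-2)/4\ge N/8$. Hence $\lambda\ge3N/256\ge N/100$. ∎

## B Deferred Proofs in Theorem 4

Put $\delta_t=\theta_t-\theta^\star$, $\beta_t=b_t-b^\star$ and $\phi_t=\phi(x_t)$. Define
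$$u_t=\langle\delta_t,\phi_t\rangle-\xi_t,\qquad r_t=\beta_t+u_t,\qquad W_t=\|\delta_t\|^2+\frac\epsilon\eta\beta_t^2 .$$
The algorithm is $\beta_{t+1}=\beta_t-\eta r_t$ and $\delta_{t+1}=\delta_t-\epsilon r_t\phi_t$. The variables $\beta_t,\delta_t,r_t$ have finite second moments, by induction.

In B.1 and B.2 we consider one epoch and relabel its steps $0,\dots,N-1$. Let $\mathbb E_0$ denote expectation given the earlier epochs, so the pair $(e,e')$ is still random. Set
$$Q=\sum_{t<N}r_t^2,\qquad \mathcal Q=N^{-3}\,\mathbb E_0Q,\qquad q=\eta-1=1-2/N .$$
By the Cauchy–Schwarz inequality,
$$\|\delta_t-\delta_0\|\le\epsilon\sqrt{NQ}\qquad(0\le t\le N).\tag{8}$$

### B.1 Dissipation

**Lemma 3.** $\ \mathbb E_0W_N\le(1+2/N)W_0-\mathcal Q+3\sigma^2/N$.

*Proof.* Since $\beta_t+\langle\delta_t,\phi_t\rangle=r_t+\xi_t$,
$$W_{t+1}-W_t=-2\epsilon r_t(r_t+\xi_t)+\epsilon(\eta+\epsilon\|\phi_t\|^2)r_t^2\le-\epsilon(2-\eta-\epsilon)r_t^2-2\epsilon r_t\xi_t .$$
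Given the pair and all earlier samples, $\beta_t\xi_t$ has mean zero. So the conditional mean of $-2r_t\xi_t$ is at most $3\sigma^2+\|\delta_t\|^2$.

By (8), $\sum_{t<N}\|\delta_t\|^2\le2N\|\delta_0\|^2+2Q/N^2$. Summing over the epoch gives
$$\mathbb E_0W_N\le W_0-\epsilon\Big(\frac2N-\frac3{N^2}\Big)\mathbb E_0Q+\frac{3\sigma^2+2\|\delta_0\|^2}N .$$
Finally, $2/N-3/N^2\ge1/N$ and $\|\delta_0\|^2\le W_0$. ∎

### B.2 Resonance

**Lemma 4.** $\ \langle\delta_0,S\delta_0\rangle\le50\,\mathcal Q$.

*Proof.* The intercept recursion gives $u_{t+1}-u_t=r_{t+1}+qr_t$. Let $h_t=\min\{t+1,N-1-t\}$ for $-1\le t\le N-1$, so that $h_{-1}=h_{N-1}=0$. Multiply the recursion by $(-1)^th_t$ and sum over $0\le t\le N-2$:
$$\sum_{t=0}^{N-1}(-1)^t(h_t+h_{t-1})u_t=-\sum_{t=0}^{N-1}(-1)^t(qh_t-h_{t-1})r_t.\tag{9}$$
We have $|qh_t-h_{t-1}|\le1+2h_t/N\le2$. So (9) has absolute value at most $2\sqrt{NQ}$.

The weights $h_t+h_{t-1}$ sum to $N^2/4$ over even $t$, and to the same amount over odd $t$. Define
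$$Z=\sum_{t=0}^{N-1}(-1)^t(h_t+h_{t-1})\big(\langle\delta_0,\phi_t\rangle-\xi_t\big).$$
By (8) and (9), $|Z|\le(2+\epsilon N^2/2)\sqrt{NQ}=\frac52\sqrt{NQ}$. On the other hand,
$$\mathbb E_0[Z\mid e,e']=\frac{N^2}4\langle\delta_0,\bar\phi_e-\bar\phi_{e'}\rangle .$$
Jensen's inequality and the independence of $e$ and $e'$ give
$$\frac{N^4}8\langle\delta_0,S\delta_0\rangle\le\mathbb E_0Z^2\le\frac{25}4N^4\mathcal Q .\qquad∎$$

**Lemma 5.** $\ \epsilon\beta_0^2\le4608\,\mathcal Q+\|\delta_0\|^2/8$.

*Proof.* Let $p_t=\mathbb E_0\beta_t+\langle\delta_0,\mathbb E_e\bar\phi_e\rangle$ and $\zeta_t=\mathbb E_0\langle\delta_t-\delta_0,\phi_t\rangle$. Then
$$\mathbb E_0r_t=p_t+\zeta_t,\qquad p_{t+1}=-qp_t-\eta\zeta_t .$$
By (8), $|\zeta_t|\le\sqrt{\mathcal Q}$. So for $t<N$,
$$|\mathbb E_0r_t-(-q)^tp_0|\le(2t+1)\sqrt{\mathcal Q}\le2N\sqrt{\mathcal Q}.$$
Some $t<N$ satisfies $\mathbb E_0r_t^2\le N^2\mathcal Q$, and $q^t\ge\frac1{16}$. Hence $|p_0|\le48N\sqrt{\mathcal Q}$ and $|\beta_0|\le48N\sqrt{\mathcal Q}+\|\delta_0\|$. Square this and use $N\ge4$. ∎

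### B.3 Proof of Theorem 4

Return to global time, and let $\mathcal Q_k$ be the value of $\mathcal Q$ in epoch $k$. Note that $W_0\le\Lambda^2$.

**Upper bound in (a).** Put $a_k=\mathbb EW_{kN}+\frac32\sigma^2$. Lemma 3 gives $a_{k+1}\le(1+2/N)a_k-\mathbb E\mathcal Q_k$. Since $a_N\ge0$ and $(1+2/N)^N\le8$,
$$\max_{k\le N}a_k\le8a_0,\qquad \sum_{k<N}\mathbb E\mathcal Q_k\le8a_0.\tag{10}$$
By Lemma 4 and convexity, the error is at most $400a_0/N$, and $N=\sqrt T$.

**Lower bound in (a).** We use Assouad's argument. Take $2N$ equally likely environments $(j,\pm)$. In environment $(j,\pm)$, let $\phi$ be plus or minus the $j$-th basis vector of $\mathbb R^N$. Let $y\in\{\pm1\}$ have mean $\langle\theta^\star,\phi\rangle$, where $\theta^\star\in\{\pm h\}^N$ and $h^2=1/(6N)$. Then $S=I/N$ and $\Lambda,\sigma\le1$.

Each coordinate is observed $N$ times in expectation. Flipping its sign changes the law of the data by a Kullback–Leibler divergence of
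$$Nh\log\frac{1+h}{1-h}\le3Nh^2=\tfrac12 .$$
By Pinsker's inequality, the total variation distance is at most $\frac12$. Under the uniform prior, any estimator therefore gets each sign wrong with probability at least $\frac14$. Its mean squared error is at least $Nh^2/4=\frac1{24}$. Multiplying by $1/N$ gives the claim.

**Part (b).** For every $\kappa>0$ there is $C_\kappa$ such that
$$\langle v,\Sigma v\rangle\le\kappa\|v\|^2+C_\kappa\langle v,Sv\rangle\quad\text{for all }v.\tag{11}$$
Otherwise, there are unit vectors with $\langle v_n,\Sigma v_n\rangle>\kappa+n\langle v_n,Sv_n\rangle$. Both operators are trace class, hence compact. A weak limit point $v$ then satisfies $Sv=0$ and $\langle v,\Sigma v\rangle\ge\kappa$, which contradicts identifiability.

By (10), $\mathbb E\|\hat\theta-\theta^\star\|^2\le8\Lambda^2+12\sigma^2$. Apply (11) to $\hat\theta-\theta^\star$ and use (a). Let $T\to\infty$ and then $\kappa\to0$.

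**Part (c).** Here $\mu\le1$. Lemmas 4 and 5 give
$$W_{kN}\le\tfrac98\|\delta_{kN}\|^2+4608\,\mathcal Q_k\le5000\,\mathcal Q_k/\mu .$$
If $N\ge2\cdot10^4/\mu$, Lemma 3 yields
$$\mathbb EW_{(k+1)N}\le(1-10^{-4}\mu)\,\mathbb EW_{kN}+3\sigma^2/N .$$
Iterating proves the claim. ∎

## C Other Deferred Proofs

### C.1 Proof of Theorem 5

Two consecutive steps form an affine map with linear part
$$(I-\eta(I-\Delta))(I-\eta(I+\Delta))=(1-\eta)^2I-\eta^2\Delta^2 .$$
Its eigenvalues are below $1$, because $\Delta$ is invertible. They are above $-1$, because $\eta^2\|\Delta\|^2<\eta^2/2\le1+(1-\eta)^2$. So the iterates converge geometrically to a cycle $m+z,\ m-z$, where
$$2z=\eta\nabla R_1(m+z),\qquad -2z=\eta\nabla R_2(m-z).$$
Let $\bar R=(R_1+R_2)/2$ and $d=(\nabla R_1-\nabla R_2)/2$. Adding and subtracting the two equations gives
$$\nabla\bar R(m)+\Delta z=0,\qquad d(m)=\frac{2-\eta}\eta\,z.\tag{12}$$

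The Jacobian of $d$ is $\Delta$. For $\eta<2$, eliminating $z$ gives the first-order condition of the stated strongly convex objective.

For $\eta=2$, we get $d(m)=0$, which is $2\Delta m=\mathbb E_1xy-\mathbb E_2xy$. Inner-product invariance says that $d(\theta^\star)=0$, so in that case $m=\theta^\star$. ∎

### C.2 The Failure of Independent Sampling

*Proof of Theorem 6(b).* Let $U,V$ be independent uniform signs, and let $x=(U+V)/2$ and $y=U$.

- In the first model the environment is $U$. Then $y=2x-V$, so $\theta^\star=2$.
- In the second model the environment is $V$. Then $y=0\cdot x+U$, so $\theta^\star=0$.

Both models have $b^\star=0$, $S=\frac14$ and $\sigma=1$. They also have the same pooled law.

For either algorithm, the batch is independent of the current iterate, and its gradient is affine in that iterate. The mean iterate therefore follows gradient descent on the pooled risk. So $\mathbb E\hat\theta$ is the same in both models, and it is at distance at least $1$ from either $0$ or $2$. ∎

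## D Matrix Sensing and Quadratic Networks

By Theorem 2, it suffices to find the limits of the two gradient flows.

**Example 1.** Let $\mathcal C$ be the covariance operator of $\mathbf A^{(e)}$. Put $\mathbf A^s=\mathbb E_e\mathbf A^{(e)}$ and $\bar{\mathbf A}=\mathbf A^\star+\mathbf A^s$. For $\|\mathbf M\|_F=1$, isotropy gives $c_e=\langle\mathbf M,\mathbf A^\star+\mathbf A^{(e)}\rangle$ and
$$J_\lambda=\text{const}-\tfrac12\langle\mathbf M,\mathcal T\mathbf M\rangle,\qquad \mathcal T=\bar{\mathbf A}\otimes\bar{\mathbf A}-\lambda\mathcal C .$$
The objective is scale invariant, and its flow is
$$\mathbf M(s)=\frac{\exp(s\mathcal T)\mathbf M_0}{\|\exp(s\mathcal T)\mathbf M_0\|_F}.$$

The operator $\mathcal T$ has at most one positive eigenvalue, counted with multiplicity. Since $\mathcal C\mathbf A^\star=0$ and $\langle\mathbf A^\star,\mathbf A^s\rangle=0$, it has exactly one, say $\nu$, and $\|\mathbf A^\star\|_F^2\le\nu\le\|\bar{\mathbf A}\|_F^2$. A corresponding eigenvector is
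$$\mathbf V=\nu(\nu+\lambda\mathcal C)^{-1}\bar{\mathbf A}=\mathbf A^\star+\nu(\nu+\lambda\mathcal C)^{-1}\mathbf A^s=\mathbf A^\star+O(1/\lambda).$$
The last step uses $\mathbf A^s\in\operatorname{range}\mathcal C$.

If $\langle\mathbf M_0,\mathbf V\rangle\ne0$, the fitted matrix $\bar c\,\mathbf M$ converges to
$$\frac{\langle\mathbf V,\bar{\mathbf A}\rangle}{\|\mathbf V\|_F^2}\,\mathbf V=\mathbf A^\star+O(1/\lambda).\qquad∎$$

**Example 2.** We follow the standard argument for full-rank factorizations. By (4), $J_\lambda(\mathbf U)=G(\mathbf U\mathbf U^\top)$ for a convex quadratic $G$ with
$$G(\mathbf A)\ge\tfrac{\lambda\mu}2\|\mathbf A-\mathbf A^\star\|_F^2,\qquad G(\mathbf A^\star)\le\sigma^2/2 .$$
Thus $J_\lambda$ is a coercive polynomial. Every bounded gradient trajectory of a real analytic function converges to a critical point [24]. Hence $\mathbf U\mathbf U^\top\to\mathbf A_\infty$, with $\nabla G(\mathbf A_\infty)\mathbf A_\infty=0$.

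The flow has the form $\dot{\mathbf U}=\mathbf K(s)\mathbf U$, where $\mathbf K(s)\to\mathbf K_\infty=-2\nabla G(\mathbf A_\infty)$. In particular, $\mathbf U(s)$ remains invertible.

Suppose $\mathbf K_\infty$ has a positive eigenvalue. Let $\nu$ be the smallest one, and let $\Pi$ project onto the span of the positive eigenspaces. Put $\psi(u)=\|\Pi u\|^2-\|(I-\Pi)u\|^2$. Choose $s_0$ with $\|\mathbf K(s)-\mathbf K_\infty\|\le\nu/4$ for $s\ge s_0$. For such $s$, any solution of $\dot u=\mathbf Ku$ with $\psi(u)>0$ satisfies
$$\frac d{ds}\psi(u)\ge2\nu\|\Pi u\|^2-\frac\nu2\|u\|^2\ge\nu\,\psi(u).$$
By invertibility, some $z$ has $\psi(\mathbf U(s_0)z)>0$. Then $\mathbf U(s)z$ is unbounded, a contradiction.

Therefore $\nabla G(\mathbf A_\infty)\succeq0$, and convexity gives
$$G(\mathbf A^\star)\ge G(\mathbf A_\infty)+\langle\nabla G(\mathbf A_\infty),\mathbf A^\star\rangle\ge G(\mathbf A_\infty).$$
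The two bounds on $G$ now give $\|\mathbf A_\infty-\mathbf A^\star\|_F^2\le\sigma^2/(\lambda\mu)$. ∎
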